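# Vibrational Control of Cluster Synchronization: An Exact Criterion for Undirected Kuramoto Networks with Clusters of at Least Three Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-mean vibrations of the connections inside the clusters of a Kuramoto network can stabilize cluster synchronization without measurements. The known conditions for this are only sufficient. We give a necessary and sufficient condition for local exponential stabilization in undirected networks with equal frequencies within clusters, equitable inter-cluster weights, and connected clusters of at least three nodes. Two-node clusters are allowed under a further assumption, which cannot be dropped in general. The condition is the positivity of a number $\rho^*$, a worst-case time average of traces along the uncontrolled motion of the clusters. When positive, $\rho^*$ is the supremum of the achievable decay rates. Every smaller rate is achieved by a finite sum of sinusoids of any prescribed period, applied to one spanning tree per cluster. We do not bound the amplitudes or the number of harmonics. For two clusters, $\rho^*$ has a closed form. An example shows that the criterion covers networks that the earlier single-sinusoid design cannot stabilize.

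## I. INTRODUCTION

In cluster synchronization, the oscillators of a network split into groups that move in unison, while the groups may lock to one another or drift. Such patterns serve as models of correlated brain activity, and restoring a lost pattern is a natural control problem. Since the phases are hard to measure, open-loop methods are of particular interest.

Qin, Bassett, and Pasqualetti [1] proposed vibrational control as a model of deep brain stimulation. They add fast zero-mean sinusoids to the intra-cluster weights of a Kuramoto network. Their main theorem gives stability when a matrix built from averaged Jacobians and bounds on the inter-cluster coupling is an $M$-matrix. They observe that the condition is conservative. It also leaves open which networks can be stabilized at all, and at what rate. This paper addresses both questions.

**Related work.** The $M$-matrix test goes back to the study of uncontrolled networks in [2]. The closest result to ours is [3], which refines [1] by a complete linearization and gives more systematic designs. Its condition is again sufficient only. Graph conditions for linear time-invariant networks, also sufficient, appear in [4], [5]. Time-varying weights have been used to improve complete synchronization as well [6].

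For a constant matrix, negative trace is the classical criterion for stabilization by vibrations [7] (for nonderogatory matrices), by noise [8], and by rotation [9]. These results do not apply here for two reasons. The input reaches only the diagonal blocks of the Jacobian. Moreover, the Jacobian varies with the phase differences between clusters, whose trajectory the controller does not know.

Our proof borrows several ideas: the enlargement of control systems by convex closure and conjugation [10], dynamical decoupling [11], and the generation of functions of an unknown parameter in ensemble control [12]. Lie algebras generated by edge Laplacians were studied in [13]. The use of ascending chains of ideals along trajectories is taken from [14].

**Paper contribution.** We work with undirected networks, intra-cluster inputs, and the invariance assumption of [1].

1. We define a number $\rho^*$ and show that no zero-mean input achieves a decay rate above it.
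2. We show that every positive rate below $\rho^*$ is achieved if all clusters have at least three nodes, and more generally under Assumption 2. In that case $\rho^*>0$ is necessary and sufficient for stabilizability. No nondegeneracy of the motion of the clusters is needed when all clusters have at least three nodes.
3. We compute $\rho^*$ for two clusters and bound it explicitly for any number of clusters.

Our inputs use several harmonics, whereas [1] uses one, and Section IV-C shows that the larger class is strictly more powerful. The theorem decides whether a stabilizing input exists. It is not a test for a given input.

**Notation.** $\mathbb T^n$ is the $n$-torus, $\mathbf 1$ is the vector of ones, $e_i$ is a standard basis vector, and $E_{pq}=e_pe_q^\top$. Norms are Euclidean or spectral, and $[X,Y]=XY-YX$.

## II. PROBLEM FORMULATION AND PRELIMINARY

### A. Problem formulation

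Let $A=A^\top=[a_{ij}]$ be a nonnegative weight matrix with zero diagonal, and let $\mathcal C_1,\dots,\mathcal C_r$ partition the $n$ nodes. The controlled network is

$$\dot\theta_i=\omega_i+\sum_{j=1}^n\big(a_{ij}+u_{ij}(t)\big)\sin(\theta_j-\theta_i).\tag{1}$$

The cluster synchronization manifold $\mathcal M\subset\mathbb T^n$ consists of the states in which phases agree within each cluster. The following assumption, taken from [1], holds throughout.

**Assumption 1** (*Invariance*). Each cluster $\mathcal C_k$ has $n_k\ge2$ nodes and induces a connected subgraph. There are numbers $\nu_k$ and $b_{k\ell}$ such that $\omega_i=\nu_k$ and $\sum_{j\in\mathcal C_\ell}a_{ij}=b_{k\ell}$ for all $i\in\mathcal C_k$ and $\ell\ne k$. △

A *vibrational input* is a bounded measurable function $u=(u_{ij})$ such that:

- $u_{ij}=0$ unless $i$ and $j$ lie in the same cluster and $a_{ij}>0$;
- $\frac1t\int_0^tu_{ij}(s)\,ds\to0$ as $t\to\infty$.

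This includes the periodic inputs of [1] and the almost periodic inputs of [3]. As in those works, $u_{ij}$ may differ from $u_{ji}$, and $a_{ij}+u_{ij}(t)$ may be negative.

**Definition 1** (*Stabilizability*). The manifold $\mathcal M$ is *exponentially stable with rate* $\rho>0$ if there are $C,\delta>0$ such that

$$\operatorname{dist}(\theta(t),\mathcal M)\le Ce^{-\rho t}\operatorname{dist}(\theta(0),\mathcal M),\qquad t\ge0,$$

whenever $\operatorname{dist}(\theta(0),\mathcal M)<\delta$. It is *vibrationally stabilizable* if this holds for some vibrational input and some $\rho>0$. △

### B. Preliminary

On $\mathcal M$ the input has no effect, and the cluster phases $\phi\in\mathbb T^r$ obey

$$\dot\phi_k=\nu_k+\sum_{\ell\ne k}b_{k\ell}\sin(\phi_\ell-\phi_k).\tag{2}$$

We write $\phi^t$ for the solution starting at $\phi$. It is real analytic in $t$. For a smooth function $G$ on $\mathbb T^r$, $\dot G$ is its derivative along (2). Define

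$$\gamma_{k\ell}(\phi)=\cos(\phi_\ell-\phi_k),\qquad c_k=\sum_{\ell\ne k}b_{k\ell}\gamma_{k\ell},\qquad \tau_k=\sum_{i,j\in\mathcal C_k}a_{ij}.$$

Let $d_k=n_k-1$ and $d=n-r$. Let the columns of $Q_k\in\mathbb R^{n_k\times d_k}$ be an orthonormal basis of $\mathbf 1^\perp$. Near $\mathcal M$, write the phases of cluster $k$ as $\phi_k\mathbf 1+Q_kx_k$. Then $x=(x_1,\dots,x_r)\in\mathbb R^d$ satisfies $\|x\|=\operatorname{dist}(\theta,\mathcal M)$. Let $\mathcal I_k\subset\{1,\dots,d\}$ index the coordinates of $x_k$. Block matrices always refer to this partition.

Let $A_{k\ell}$ be the submatrix of $A$ with rows in $\mathcal C_k$ and columns in $\mathcal C_\ell$. Put $L_k=\operatorname{diag}(A_{kk}\mathbf 1)-A_{kk}$ and $N_{k\ell}=Q_k^\top A_{k\ell}Q_\ell$. The linearization transverse to $\mathcal M$ is (see Appendix A)

$$\dot x=\big(M(\phi^t)+P(t)\big)x,\tag{3}$$

where $P$ is block-diagonal and

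$$M_{kk}=-Q_k^\top L_kQ_k-c_kI,\qquad M_{k\ell}=\gamma_{k\ell}N_{k\ell}\quad(k\neq\ell),$$

$$P_k(t)=\sum_{i,j\in\mathcal C_k}u_{ij}(t)\,Q_k^\top e_i(e_j-e_i)^\top Q_k .$$

In particular,

$$\operatorname{tr}M_{kk}=-\tau_k-d_kc_k,\qquad\operatorname{tr}P_k=-\sum_{i,j\in\mathcal C_k}u_{ij}.\tag{4}$$

We denote by $\Psi_u(t,\phi)$ the transition matrix of (3) from time $0$ to time $t$.

Let $\mathcal H$ be the graph on $\{1,\dots,r\}$ with edge set $\mathcal F=\{\{k,\ell\}:k\neq\ell,\ N_{k\ell}\ne0\}$. Equivalently, $k$ and $\ell$ are adjacent when the entries of $A_{k\ell}$ are not all equal. For $e=\{k,\ell\}$, write $\gamma_e=\gamma_{k\ell}$. Let $\mathcal H(\phi)$ be the subgraph obtained by deleting the edges with $\gamma_e(\phi^t)=0$ for all $t$. Thus an edge is deleted only if its two clusters stay exactly a quarter cycle apart forever.

**Assumption 2** (*Two-node clusters*). For every $\phi$, each connected component of $\mathcal H(\phi)$ with more than one vertex contains a cluster with at least three nodes. △

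Assumption 2 holds if all $n_k\ge3$. It also holds if no two clusters of size two are adjacent in $\mathcal H$.

## III. VIBRATIONAL CONTROL: GENERAL RESULTS

We first reduce the problem to the linear system (3).

**Lemma 1** (*Linearization*). Let $u$ be a vibrational input and $\rho>0$.

(i) If $\mathcal M$ is exponentially stable with rate $\rho$, then $\|\Psi_u(t,\phi)\|\le Ce^{-\rho t}$ for all $t\ge0$ and all $\phi$.

(ii) If $u$ is $T$-periodic and $\max_\phi\|\Psi_u(mT,\phi)\|<e^{-\rho mT}$ for some integer $m\ge1$, then $\mathcal M$ is exponentially stable with rate $\rho$.

The proof is in Appendix A. For a nonempty set $K\subset\{1,\dots,r\}$, let $\partial K$ be the set of edges of $\mathcal H$ with exactly one end in $K$. Put $d_K=\sum_{k\in K}d_k$ and

$$f_K(\phi)=\frac1{d_K}\sum_{k\in K}\big(\tau_k+d_kc_k(\phi)\big),\qquad Z_K=\{\phi:\ \gamma_e(\phi^t)=0\ \text{ for all }e\in\partial K,\ t\in\mathbb R\}.$$

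The function $f_K$ is the mean contraction rate of the clusters in $K$. The set $Z_K$ is compact and invariant. It consists of the trajectories along which $K$ is decoupled from the other clusters in (3). If $\partial K$ is empty, then $Z_K=\mathbb T^r$. Define

$$\rho^*=\min_{K}\ \min_{\mu}\int f_K\,d\mu,\tag{5}$$

where $K$ ranges over the sets with $Z_K\ne\emptyset$, and $\mu$ ranges over the invariant probability measures of (2) supported in $Z_K$. The minimum exists by weak-$*$ compactness.

**Theorem 1** (*Necessary and sufficient condition for vibrational stabilization*). Let Assumption 1 hold.

(i) If a vibrational input makes $\mathcal M$ exponentially stable with rate $\rho$, then $\rho\le\rho^*$.

(ii) Let Assumption 2 also hold, and let $0<\rho<\rho^*$. Choose any $\varepsilon>0$ and any spanning tree in each cluster. Then there is an input of the form

$$u_{ij}(t)=u_{ji}(t)=\sum_{m=1}^{m_0}\alpha_{ij}^{(m)}\sin\Big(\frac{mt}{\varepsilon}+\psi_{ij}^{(m)}\Big),\tag{6}$$

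vanishing off the tree edges, that makes $\mathcal M$ exponentially stable with rate $\rho$.

Hence, under Assumptions 1 and 2, $\mathcal M$ is vibrationally stabilizable if and only if $\rho^*>0$. In that case $\rho^*$ is the supremum of the achievable rates.

The proof is in Appendix F and uses the construction of Section IV. By (i), every undirected network that can be stabilized by the methods of [1] or [3] has $\rho^*>0$.

**Remark 1** (*Sharing robustness*). The test in [1] asks each cluster to dominate its own perturbations. In (5), the clusters of $K$ enter through a sum, so a strongly connected cluster can compensate for a weak one. The intra-cluster weights matter only through the totals $\tau_k$. Once the row sums $b_{k\ell}$ are fixed, the blocks $N_{k\ell}$ matter only through whether they vanish. △

**Remark 2** (*Asymmetric weights*). The proofs use $A=A^\top$ only through two consequences: $a_{ij}>0$ if and only if $a_{ji}>0$, and $N_{k\ell}\ne0$ if and only if $N_{\ell k}\ne0$. Theorem 1 therefore holds for the asymmetric networks of [3] whenever the second property is satisfied. △

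The next two results evaluate the criterion. Their proofs are in Appendix G.

**Corollary 1** (*Two clusters*). Let $r=2$, $\beta=b_{12}+b_{21}>0$, $\Omega=|\nu_1-\nu_2|$, and $\sigma=\sqrt{\max\{0,1-\Omega^2/\beta^2\}}$. Then

$$\rho^*=\begin{cases}\dfrac{\tau_1+\tau_2-\sigma(d_1b_{12}+d_2b_{21})}{n-2},&\text{if }N_{12}\ne0\text{ and }\Omega\ne\beta,\\[2mm]\min\Big\{\dfrac{\tau_1}{d_1}-\sigma b_{12},\ \dfrac{\tau_2}{d_2}-\sigma b_{21}\Big\},&\text{otherwise.}\end{cases}$$

In particular, if $n\ge5$ and $\Omega\ge\beta$, then $\mathcal M$ is vibrationally stabilizable, however small the intra-cluster weights are.

For general $r$ and $k\neq\ell$, put

$$\Omega_{k\ell}=|\nu_k-\nu_\ell|,\qquad\beta_{k\ell}=b_{k\ell}+b_{\ell k},\qquad\zeta_{k\ell}=\sum_{m\ne k,\ell}(b_{km}+b_{\ell m}).$$

Let $\sigma_{k\ell}=\min\{1,\zeta_{k\ell}/\sqrt{\Omega_{k\ell}^2-\beta_{k\ell}^2}\}$ if $\Omega_{k\ell}>\beta_{k\ell}$, and $\sigma_{k\ell}=1$ otherwise. Let $\mathcal H_0$ be the subgraph of $\mathcal H$ that keeps all vertices and the edges with $|\Omega_{k\ell}-\beta_{k\ell}|>\zeta_{k\ell}$.

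**Corollary 2** (*Any number of clusters*). With $K$ ranging over the components of $\mathcal H_0$,

$$\rho^*\ge\min_K\frac1{d_K}\sum_{k\in K}\Big(\tau_k-d_k\sum_{\ell\ne k}b_{k\ell}\sigma_{k\ell}\Big).$$

If $\mathcal H_0$ is connected and some $n_k\ge3$, then $\mathcal M$ is vibrationally stabilizable if and only if

$$\sum_k\tau_k>\max_\mu\int\Big(-\sum_kd_kc_k\Big)d\mu,$$

where $\mu$ ranges over all invariant probability measures of (2). The right side does not depend on the intra-cluster weights.

**Example 1** (*Assumption 2 cannot be dropped*). Take two clusters of two nodes, each with internal weight $\alpha$. Let $A_{12}=I_2$ and $\nu_1=\nu_2$. Corollary 1 gives $\rho^*=2\alpha-1$. Along the trajectory with $\phi_2-\phi_1=\pi$, and with $Q_1=Q_2$, system (3) reads

$$\dot x_1=(1-2\alpha+P_1)x_1-x_2,\qquad\dot x_2=(1-2\alpha+P_2)x_2-x_1.$$

For $z=-x_1x_2$, the inequality $x_1^2+x_2^2\ge2z$ gives $\dot z\ge(4-4\alpha+P_1+P_2)z$. The scalars $P_1$ and $P_2$ have zero mean. So if $\alpha\le1$ and $z(0)>0$, then $z$ does not decay exponentially. By Lemma 1, the network is not stabilizable for $1/2<\alpha\le1$, although $\rho^*>0$. △

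## IV. CONFIGURING VIBRATIONAL CONTROL

The construction has three stages. We decouple the coordinates of (3), use the inter-cluster coupling to mix their contraction rates, and choose the amount of mixing so that it works along all trajectories of (2) at once.

### A. Realizable dynamics

Fix a spanning tree in each cluster. An input on $[0,h]$ is *balanced* if it is piecewise constant, symmetric, supported on the tree edges, and has zero integral on every edge. Let $\mathcal S_h$ be the uniform closure of the set of maps $\phi\mapsto\Psi_u(h,\phi)$ with $u$ balanced on $[0,h]$.

For a continuous $F:\mathbb T^r\to\mathbb R^{d\times d}$, let $\Psi_F(t,\phi)$ be the transition matrix of $\dot x=F(\phi^t)x$. Call $F$ *realizable* if $\Psi_F(h,\cdot)\in\mathcal S_h$ for every $h>0$, and let $\mathcal R$ be the set of realizable functions. The approximating input is the same for all $\phi$, so it needs no measurement.

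Give the continuous matrix functions the norm $\|F\|_*=\max_\phi\int_0^1\|F(\phi^t)\|dt$, and define

$$\mathcal L^+=\{S:\ \mathcal R+sS\subset\mathcal R\ \text{ for all }s\ge0\},\qquad\mathcal L=\mathcal L^+\cap(-\mathcal L^+).$$

Let $\Gamma$ be the group of constant block-diagonal matrices whose blocks have positive determinant.

**Lemma 2** (*Rules for realizability*).

(a) $\mathcal R$ contains $M$, is convex, and is closed in $\|\cdot\|_*$. Hence $\mathcal L^+$ is a closed convex cone and $\mathcal L$ is a closed subspace. If $F_j\in\mathcal R$, $t_j\to\infty$, and $F_j/t_j\to S$ uniformly, then $S\in\mathcal L^+$.

(b) If $F\in\mathcal R$ and $g\in\Gamma$, then $g^{-1}Fg\in\mathcal R$. Every constant block-diagonal matrix with traceless blocks belongs to $\mathcal L$.

(c) If $F\in\mathcal R$, $S\in\mathcal L$ is smooth, and $G=e^S$, then $G^{-1}FG-G^{-1}\dot G\in\mathcal R$.

(d) Let $S'\in\mathcal L$. Then $[S,S']\in\mathcal L$ if $S$ is a smooth element of $\mathcal L$ or a constant block-diagonal matrix. Moreover, $S'_{pq}E_{pq}\in\mathcal L$ for all $p\ne q$.

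The proof is in Appendix B. Let $\mathbf f:\mathbb T^r\to\mathbb R^d$ have entries $\mathbf f_p=\tau_k/d_k+c_k$ for $p\in\mathcal I_k$. The next lemma, proved in Appendix C, shows that intra-cluster vibrations can remove the inter-cluster coupling or amplify it at will.

**Lemma 3** (*Decoupling and amplification*). Under Assumption 2, $-\operatorname{diag}(\mathbf f)\in\mathcal R$. Moreover, $\gamma_{k\ell}E_{pq}\in\mathcal L$ whenever $\{k,\ell\}\in\mathcal F$, $p\in\mathcal I_k$, and $q\in\mathcal I_\ell$.

### B. Equalizing the contraction rates

For $e=\{k,\ell\}\in\mathcal F$, define

$$\Lambda_e=\sum_{p\in\mathcal I_k,\ q\in\mathcal I_\ell}(e_p-e_q)(e_p-e_q)^\top,\qquad\Lambda(\phi)=\sum_{e\in\mathcal F}\gamma_e(\phi)^2\Lambda_e.$$

The matrix $\Lambda(\phi)$ is a graph Laplacian. Vibrations can make the vector of contraction rates diffuse on this graph, as Appendix D shows.

**Lemma 4** (*Diffusion of rates*). Under Assumption 2, $-\operatorname{diag}(e^{-s\Lambda}\mathbf f)\in\mathcal R$ for every $s\ge0$.

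It is not clear that a single large $s$ suffices. Along some trajectories, $s\gamma_e^2$ may be of order one. The amount of mixing then varies in time and can be correlated with the rates. A similar correlation causes dispersal-induced growth in population models [15]. We avoid the problem by averaging over many widely separated values of $s$. Along any one trajectory, only a bounded number of these values are of intermediate size.

**Lemma 5** (*Uniform equalization*). For every $\eta>0$ there are $h>0$, $R>1$, and an integer $J$ such that

$$v(\phi)=\frac1J\sum_{j=1}^Je^{-R^{4j}\Lambda(\phi)}\,\mathbf f(\phi)\tag{7}$$

satisfies $\frac1h\int_0^hv_p(\phi^t)\,dt\ge\rho^*-\eta$ for all $p$ and all $\phi$.

The proof is in Appendix E. The stabilizing input is one that realizes $-\operatorname{diag}(v)$ with sufficient accuracy.

### C. An example

Let $\mathcal C_1$ be a complete graph on six nodes with weight $\alpha\in(0,1/6)$. Let $\mathcal C_2$ be a complete graph on three nodes with weight $2$. Split $\mathcal C_1$ into three pairs, and join each pair to its own node of $\mathcal C_2$ by unit weights. Let $\nu_1=\nu_2$.

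Here $b_{12}=1$, $b_{21}=2$, $\tau_1=30\alpha$, $\tau_2=12$, and $N_{12}\ne0$. Corollary 1 gives

$$\rho^*=\frac{30\alpha+3}{7}>\frac37 .$$

So $\mathcal M$ can be stabilized with rate $3/7$, however small $\alpha$ is. Both clusters are complete and uniformly weighted, which is the case in which the robustness measure of [1] cannot be improved.

Now consider the inputs of [1], namely $u_{ij}(t)=\varepsilon^{-1}\bar u_{ij}\sin(t/\varepsilon)$ with fixed $\bar u_{ij}$. Then $P(t)=\varepsilon^{-1}\bar P\sin(t/\varepsilon)$ for a constant block-diagonal $\bar P$. Put $\Phi(s)=\exp((1-\cos s)\bar P)$.

Along the trajectory with $\phi_2-\phi_1=\pi$, the matrix $M$ is constant and $M_{11}=(1-6\alpha)I_5$. The substitution $x=\Phi(t/\varepsilon)z$ shows that the monodromy matrix of (3) is

$$I+2\pi\varepsilon\bar M+O(\varepsilon^2),\qquad\bar M=\frac1{2\pi}\int_0^{2\pi}\Phi^{-1}M\Phi\,ds.$$

We have $\bar M_{11}=(1-6\alpha)I_5$, and the $2\times5$ block $\bar M_{21}$ has a nonzero kernel. Hence $1-6\alpha>0$ is an eigenvalue of $\bar M$, and the monodromy matrix has spectral radius above one for small $\varepsilon$.

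By Lemma 1, for every choice of the $\bar u_{ij}$, including zero, $\mathcal M$ fails to be exponentially stable for all sufficiently small $\varepsilon$. The same argument applies to every fixed waveform for which $\Phi$ is periodic. The inputs (6) escape this obstruction because their waveform depends on $\varepsilon$.

## V. CONCLUSIONS

For undirected Kuramoto networks satisfying Assumptions 1 and 2, intra-cluster vibrations can stabilize cluster synchronization exactly when $\rho^*>0$, and $\rho^*$ is then the supremum of the achievable rates. The only obstruction is volume growth in a decoupled group of clusters.

The result is local, and the construction gives no useful bound on amplitudes, harmonics, or the size of the basin of attraction. We have not determined the exact criterion under amplitude constraints, or for networks that violate Assumption 2.

## APPENDIX

### A. Derivation of (3) and proof of Lemma 1

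Put $\xi_k=Q_kx_k$. For the nodes of $\mathcal C_k$, the uncontrolled intra-cluster terms of (1) equal $-L_k\xi_k+O(\|x\|^2)$. By Assumption 1, the terms coming from $\mathcal C_\ell$ equal

$$b_{k\ell}\sin(\phi_\ell-\phi_k)\mathbf 1+\gamma_{k\ell}(A_{k\ell}\xi_\ell-b_{k\ell}\xi_k)+O(\|x\|^2).$$

The input terms are expanded in the same way as the intra-cluster terms. Multiplying by $Q_k^\top$ gives $\dot x=(M(\phi)+P(t))x+O(\|x\|^2)$. Multiplying by $\mathbf 1^\top/n_k$ gives (2) up to $O(\|x\|)$. The identities (4) follow from $Q_kQ_k^\top=I-\mathbf 1\mathbf 1^\top/n_k$ and $L_k\mathbf 1=0$.

By Gronwall's inequality, on each bounded time interval and uniformly in $\phi(0)$,

$$x(t)=\Psi_u(t,\phi(0))\,x(0)+O(\|x(0)\|^2).$$

For (i), fix $t$, divide by $\|x(0)\|$, and let $x(0)\to0$ along a ray.

For (ii), the expansion gives $\|x(mT)\|\le e^{-\rho mT}\|x(0)\|$ for all small $x(0)$ and all $\phi(0)$. It also gives $\|x(t)\|\le C\|x(0)\|$ on $[0,mT]$. Periodicity allows these estimates to be iterated. ∎

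### B. Proof of Lemma 2

Concatenating inputs shows that

$$X\in\mathcal S_h,\ Y\in\mathcal S_{h'}\ \Longrightarrow\ \big(\phi\mapsto Y(\phi^h)X(\phi)\big)\in\mathcal S_{h+h'}.\tag{8}$$

Suppose $F$ is continuous and there are $X_\delta\in\mathcal S_\delta$ with $X_\delta=I+\delta F+o(\delta)$ uniformly in $\phi$. Concatenate $h/\delta$ copies and let $\delta\to0$ with $h/\delta$ an integer. The convergence of Euler's scheme gives $\Psi_F(h,\cdot)\in\mathcal S_h$, so $F\in\mathcal R$. We call this the *Euler rule*.

**(a)** The zero input realizes $M$. For $F_0,F_1\in\mathcal R$ and $0<\lambda<1$, follow $F_0$ for time $(1-\lambda)\delta$ and then $F_1$ for time $\lambda\delta$. The Euler rule gives $(1-\lambda)F_0+\lambda F_1\in\mathcal R$.

Closedness follows from Gronwall's inequality and the bound $\int_0^h\|F-F'\|(\phi^t)\,dt\le\lceil h\rceil\|F-F'\|_*$. For the last claim, let $F\in\mathcal R$ and $s\ge0$. For large $j$, the function $(1-s/t_j)F+(s/t_j)F_j$ lies in $\mathcal R$, and it converges to $F+sS$.

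**(b)** For distinct $i,j\in\mathcal C_k$, put $B_{ij}=Q_k^\top(e_i-e_j)(e_i-e_j)^\top Q_k$, placed in block $k$. The input $u_{ij}=u_{ji}=w$ contributes $-wB_{ij}$ to $P$. For distinct $i,j,l\in\mathcal C_k$, direct computation gives

$$[B_{ij},[B_{ij},B_{jl}]]=2(B_{jl}-B_{il}).$$

By induction along the tree, the Lie algebra generated by the tree edges contains every $B_{il}$. These span the symmetric matrices in block $k$, whose commutators span the skew-symmetric ones. So the tree edges generate the Lie algebra of $\Gamma$.

If finitely many elements generate the Lie algebra of a connected Lie group, then every element of the group is a finite product of exponentials of real multiples of them [16]. Hence each $g\in\Gamma$ is a finite product of factors $e^{sB_{ij}}$ on tree edges.

Apply the corresponding rectangular pulses in succession, within total time $\delta$. Since $M$ is bounded, the transition matrix of this pulse train tends to $g$ as $\delta\to0$, uniformly in $\phi$. The train with reversed order and opposite signs produces $g^{-1}$, and it has the opposite integral on each edge.

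Place these two trains before and after a balanced input approximating $\Psi_F(h-2\delta,\cdot)$. The result is balanced. In the limit we obtain $g^{-1}\Psi_F(h,\cdot)g=\Psi_{g^{-1}Fg}(h,\cdot)\in\mathcal S_h$.

Next, let $X$ be constant and block-diagonal with traceless blocks. The blocks of $e^{\delta X}$ have determinant one, so $e^{\delta X}$ is a product of group commutators in $\Gamma$. A group commutator is produced by four trains whose integrals cancel. These trains can be made arbitrarily short, so $e^{\delta X}\Psi_F(\delta,\cdot)\in\mathcal S_\delta$. The Euler rule gives $F+X\in\mathcal R$. The same holds for all multiples of $X$, so $X\in\mathcal L$.

**(c)** The functions $F\pm S/\delta$ are realizable, and $\Psi_{F\pm S/\delta}(\delta,\phi)\to e^{\pm S(\phi)}$ uniformly as $\delta\to0$. Follow $F+S/\delta$ for time $\delta$, then $F$ for time $h-2\delta$, then $F-S/\delta$ for time $\delta$. By (8), the limit

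$$G(\phi^h)^{-1}\Psi_F(h,\phi)G(\phi)$$

belongs to $\mathcal S_h$. This is the transition matrix of $G^{-1}FG-G^{-1}\dot G$.

**(d)** Let $G=e^{tS}$. Apply (b) or (c) to $M+sS'$, divide by $|s|$, and let $s\to\pm\infty$. By (a), $G^{-1}S'G\in\mathcal L$. Differentiating at $t=0$ gives $[S,S']\in\mathcal L$. In particular, $\mathcal L$ contains

$$-[E_{pp},[E_{qq},S']]=S'_{pq}E_{pq}+S'_{qp}E_{qp}.$$

One more bracket with $E_{pp}$ gives $S'_{pq}E_{pq}-S'_{qp}E_{qp}\in\mathcal L$. Adding the two proves the last claim. ∎

### C. Proof of Lemma 3

Call a cluster *large* if $d_k\ge2$, and a *pair* otherwise.

*Step 1: edges with a large end.* Let $k$ be large, and let $D$ be a $d_k\times d_k$ diagonal matrix with entries $\pm1$ and determinant one. Let $g\in\Gamma$ equal $tD$ in block $k$ and the identity elsewhere. As $t\to\infty$, the function $g^{-1}Mg/t$ converges uniformly to the function $C_D$ with blocks $M_{\ell k}D$ in positions $(\ell,k)$, $\ell\ne k$, and zeros elsewhere. By Lemma 2(a) and (b), $C_D\in\mathcal L^+$.

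Since $d_k\ge2$, the sum of all such $D$ is zero. Thus $-C_I=\sum_{D\ne I}C_D\in\mathcal L^+$, and so $C_I\in\mathcal L$. Replacing $tD$ by $t^{-1}D$ gives the same conclusion for the off-diagonal part of block row $k$.

Let $\{k,\ell\}\in\mathcal F$. By Lemma 2(d), we can extract a nonzero entry of the block $\gamma_{k\ell}N_{k\ell}$. Brackets with constant block-diagonal matrices move it to any position in that block. For example, $[E_{p'p},\gamma_{k\ell}E_{pq}]=\gamma_{k\ell}E_{p'q}$ for $p,p'\in\mathcal I_k$ and $q\in\mathcal I_\ell$. The same applies to the block $(\ell,k)$. This proves the second claim for all edges with a large end.

Subtract from $M$ these blocks and the traceless parts of the matrices $-Q_k^\top L_kQ_k$. All of them lie in $\mathcal L$, so

$$F_0=-\operatorname{diag}(\mathbf f)+Y\in\mathcal R,$$

where $Y$ consists of the off-diagonal entries of $M$ between pairs. If no two pairs are adjacent in $\mathcal H$, the proof is complete.

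*Step 2: walks through pairs.* Consider a walk $k_0,\dots,k_j$ in $\mathcal H$, with $j\ge1$, in which $k_0$ is large and all other vertices are pairs. Let $w$ be the product of the functions $\gamma_e$ along the walk. Let $p\in\mathcal I_{k_0}$, and let $q$ be the index of the pair $k_j$. We claim that

$$wE_{pq}\in\mathcal L,\qquad wE_{qp}\in\mathcal L.\tag{9}$$

For $j=1$ this is Step 1. Suppose (9) holds, and extend the walk by an edge $e$ to a pair with index $q'$. Put $S=wE_{pq}$. Since $(F_0)_{qp}=0$, we have $S^2=S\dot S=SF_0S=0$. Lemma 2(c) with $G=I+tS$ gives

$$F_0+t\big([F_0,S]-\dot S\big)\in\mathcal R\qquad\text{for all }t\in\mathbb R.$$

Hence $[F_0,S]-\dot S\in\mathcal L$. Its $(p,q')$ entry is $-w(F_0)_{qq'}$, a nonzero constant multiple of $w\gamma_e$. By Lemma 2(d), $w\gamma_eE_{pq'}\in\mathcal L$. Starting from $S=wE_{qp}$ gives $w\gamma_eE_{q'p}\in\mathcal L$ in the same way. This proves (9).

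*Step 3: edges between pairs.* Let $e=\{\ell,\ell'\}\in\mathcal F$ join two pairs with indices $q$ and $q'$. Let $W$ be the space of continuous scalar functions $\psi$ with $\psi E_{qq'}\in\mathcal L$. For a walk as in Step 2 that ends at $\ell$, we have

$$[wE_{qp},w\gamma_eE_{pq'}]=w^2\gamma_eE_{qq'},\qquad\big[[wE_{qp},wE_{pq}],\psi E_{qq'}\big]=w^2\psi E_{qq'}.$$

So $w^2\gamma_e\in W$ and $w^2W\subset W$.

Let $\Sigma$ be the sum of $w^2$ over the finitely many such walks without repeated vertices. Then $\Sigma^i\gamma_e\in W$ for all $i\ge1$. By closedness, $(1-e^{-t\Sigma})\gamma_e\in W$ for all $t>0$.

Fix $\phi$. If $\gamma_e(\phi^s)$ is not identically zero, Assumption 2 provides a path in $\mathcal H(\phi)$ from a large cluster to $\ell$. A shortest such path is one of the walks in $\Sigma$. Its product $w(\phi^s)$ is a nonzero analytic function of $s$, so $\Sigma(\phi^s)>0$ for almost every $s$. Therefore, for every $\phi$,

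$$\int_0^1e^{-t\Sigma(\phi^s)}|\gamma_e(\phi^s)|\,ds\downarrow0\qquad\text{as }t\to\infty.$$

These integrals are continuous in $\phi$, so the convergence is uniform by Dini's theorem. Since $\mathcal L$ is closed in $\|\cdot\|_*$, we obtain $\gamma_eE_{qq'}\in\mathcal L$. Exchanging $\ell$ and $\ell'$ gives $\gamma_eE_{q'q}\in\mathcal L$. Thus $Y\in\mathcal L$ and $-\operatorname{diag}(\mathbf f)=F_0-Y\in\mathcal R$. ∎

### D. Proof of Lemma 4

Suppose $-\operatorname{diag}(v)\in\mathcal R$ for a continuous vector function $v$. Let $e=\{k,\ell\}\in\mathcal F$, $p\in\mathcal I_k$, $q\in\mathcal I_\ell$, and $\kappa>0$. By Lemma 3, the functions $S_\pm=\pm\kappa\gamma_e(E_{pq}-E_{qp})$ belong to $\mathcal L$. The matrices $G_\pm=e^{S_\pm}$ are plane rotations, and $G_\pm^{-1}\dot G_\pm=\dot S_\pm$.

Apply Lemma 2(c) with both signs and average the results. The terms $\dot S_\pm$ cancel, and so do the off-diagonal entries of the rotated matrices. Hence $-\operatorname{diag}(v')\in\mathcal R$, where

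$$v'=\Big(I-\sin^2(\kappa\gamma_e)\,(e_p-e_q)(e_p-e_q)^\top\Big)v.$$

Take $\kappa=\sqrt{s/m}$ and perform this operation once for each term of each $\Lambda_e$. The combined effect is multiplication by $I-(s/m)\Lambda(\phi)+O(m^{-2})$, uniformly in $\phi$. Start from $v=\mathbf f$, repeat $m$ times, and let $m\to\infty$. The resulting functions converge uniformly to $e^{-s\Lambda}\mathbf f$, and $\mathcal R$ is closed. ∎

### E. Proof of Lemma 5

Write $\langle g\rangle(\phi)=\frac1h\int_0^hg(\phi^t)\,dt$ and $B=\max_\phi\|\mathbf f(\phi)\|$. Note that $|\rho^*|\le B$.

*Step 1: choice of $h$.* There is $h>0$ such that $\langle f_K\rangle>\rho^*-\eta/4$ on $Z_K$ for all $K$.

Otherwise, for some $K$, there are arbitrarily long orbit segments in $Z_K$ on which $f_K$ has average at most $\rho^*-\eta/4$. A weak-$*$ limit of the uniform measures on these segments is invariant and supported in $Z_K$. This contradicts (5). Fix such an $h$.

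*Step 2: nearly decoupled sets.* Put $m_e(\phi)=\max_{0\le t\le h}|\gamma_e(\phi^t)|$, a continuous function of $\phi$. By analyticity, $Z_K$ is the common zero set of the functions $m_e$ with $e\in\partial K$. The compact set $\{\langle f_K\rangle\le\rho^*-\eta/4\}$ is disjoint from $Z_K$. Hence there is $m_*>0$ such that, for all $K$ and $\phi$,

$$m_e(\phi)\le m_*\ \text{ for all }e\in\partial K\quad\Longrightarrow\quad\langle f_K\rangle(\phi)>\rho^*-\eta/4.\tag{10}$$

*Step 3: each $|\gamma_e|$ is usually comparable to its maximum.* We claim that for every $\kappa>0$ there is $\delta>0$ such that

$$\operatorname{meas}\{t\in[0,h]:\ |\gamma_e(\phi^t)|<\delta\,m_e(\phi)\}\le\kappa h\qquad\text{for all }\phi\text{ and }e.\tag{11}$$

Fix $e$. The real trigonometric polynomials on $\mathbb T^r$ form a finitely generated algebra, which is Noetherian by Hilbert's basis theorem. This algebra is closed under differentiation along (2). The ideals generated by the successive derivatives of $\gamma_e$ therefore stabilize, and

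$$\gamma_e^{(N)}=\sum_{j<N}g_j\,\gamma_e^{(j)}$$

for some $N\geq1$ and trigonometric polynomials $g_j$. So every multiple $y(t)$ of $\gamma_e(\phi^t)$ solves

$$y^{(N)}=\sum_{j<N}g_j(\phi^t)\,y^{(j)},\tag{12}$$

whose coefficients are bounded independently of $\phi$.

Suppose (11) fails for $\delta=1/i$ at a point $\phi_{(i)}$, for every $i$. Then $m_e(\phi_{(i)})>0$. Let $y_i$ be the multiple of $\gamma_e(\phi_{(i)}^t)$ whose initial vector $(y_i(0),\dots,y_i^{(N-1)}(0))$ has norm one. By Gronwall's inequality, $\max_{[0,h]}|y_i|\le C$ with $C$ independent of $i$. Thus $|y_i|<C/i$ on a set of measure greater than $\kappa h$.

Along a subsequence, the points $\phi_{(i)}$ and the initial vectors converge. Then $y_i$ converges uniformly on $[0,h]$ to a nonzero solution $y$ of an equation (12). For every $a>0$, the set $\{|y|\le a\}$ has measure at least $\kappa h$. So the zero set of $y$ has positive measure. This is impossible, because $y$ is analytic and nonzero. The claim follows.

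*Step 4: averaging over scales.* For $\mathcal F'\subset\mathcal F$, let $\Lambda'=\sum_{e\in\mathcal F'}\Lambda_e$, and let $\Pi$ be the orthogonal projection onto $\ker\Lambda'$. If $K$ is a component of the graph with edge set $\mathcal F'$, then

$$(\Pi\mathbf f)_p=f_K\qquad\text{for all }p\in\textstyle\bigcup_{k\in K}\mathcal I_k.\tag{13}$$

Indeed, $\Pi$ averages over these coordinates when $|K|\ge2$. When $K=\{k\}$, it leaves them unchanged, and they already equal $f_{\{k\}}$.

Let $\lambda>0$ be a lower bound for the nonzero eigenvalues of all the matrices $\Lambda'$, and put $c=\sum_e\|\Lambda_e\|$. Choose the constants in this order:

1. $\kappa>0$ with $2B|\mathcal F|\kappa\le\eta/4$, and then $\delta$ from (11);
2. $R>1$ with $R^{-3}\le m_*$ and $B\big(cR^{-2}+e^{-\lambda\delta^2R^2}\big)\le\eta/4$;
3. $J\geq1$ with $2B|\mathcal F|/J\le\eta/4$.

Fix $\phi$. Call $j\in\{1,\dots,J\}$ *bad* if some $m_e(\phi)$ lies in $(R^{-2j-1},R^{-2j+1}]$. These intervals are disjoint, so at most $|\mathcal F|$ indices are bad.

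Let $j$ not be bad, and put $\mathcal F'=\{e:m_e(\phi)>R^{-2j+1}\}$. Every edge outside $\mathcal F'$ has $m_e(\phi)\le R^{-2j-1}\le m_*$. By (10) and (13),

$$\langle(\Pi\mathbf f)_p\rangle(\phi)>\rho^*-\eta/4\qquad\text{for all }p.$$

For $e\notin\mathcal F'$, we have $R^{4j}\gamma_e(\phi^t)^2\le R^{-2}$ on $[0,h]$. By (11), outside a set of times of measure at most $|\mathcal F|\kappa h$, we have $R^{4j}\gamma_e(\phi^t)^2\ge\delta^2R^2$ for all $e\in\mathcal F'$.

At these times, $R^{4j}\Lambda(\phi^t)=X'+X''$, where $X'$ collects the edges of $\mathcal F'$. Both terms are positive semidefinite, and

$$X'\succeq\delta^2R^2\Lambda',\qquad\ker X'=\ker\Lambda',\qquad\|X''\|\le cR^{-2}.$$

Duhamel's formula gives $\|e^{-X'-X''}-e^{-X'}\|\le\|X''\|$. Therefore

$$\big\|e^{-R^{4j}\Lambda(\phi^t)}-\Pi\big\|\le cR^{-2}+e^{-\lambda\delta^2R^2}.$$

At the remaining times this norm is at most $2$. It follows that

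$$\big\langle(e^{-R^{4j}\Lambda}\mathbf f)_p\big\rangle(\phi)\ge\rho^*-3\eta/4 .$$

For a bad $j$, the same average is at least $-B\ge\rho^*-2B$. Averaging over $j$ gives

$$\langle v_p\rangle(\phi)\ge\rho^*-3\eta/4-2B|\mathcal F|/J\ge\rho^*-\eta.\qquad∎$$

### F. Proof of Theorem 1

**(i)** Let $(K,\mu)$ attain the minimum in (5). For $\phi\in Z_K$, system (3) has no coupling between the clusters in $K$ and the others. Let $\Psi_K$ be the corresponding $d_K\times d_K$ block of $\Psi_u$. Liouville's formula and (4) give

$$\log\det\Psi_K(t,\phi)=-d_K\int_0^tf_K(\phi^s)\,ds+o(t),$$

where the last term comes from the input and does not depend on $\phi$. By Lemma 1(i), the left side is at most $d_K(\log C-\rho t)$. Integrating against the invariant measure $\mu$ gives $t\rho^*\ge\rho t-o(t)$. Hence $\rho\le\rho^*$.

**(ii)** Choose $\eta>0$ with $\rho<\rho^*-\eta$, and take $v$ and $h$ from Lemma 5. By Lemma 4 and convexity, $F=-\operatorname{diag}(v)$ is realizable. Since $F$ is diagonal, Lemma 5 gives $\|\Psi_F(h,\phi)\|\le e^{-(\rho^*-\eta)h}$ for all $\phi$. Iterating yields $\|\Psi_F(t,\phi)\|\le Ce^{-(\rho^*-\eta)t}$.

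Put $T=2\pi\varepsilon$, and fix an integer $m$ with

$$\max_\phi\|\Psi_F(mT,\phi)\|<e^{-\rho mT}.\tag{14}$$

There are balanced inputs $u$ on $[0,T]$ for which $\Psi_u(T,\cdot)$ is uniformly as close as we wish to $\Psi_F(T,\cdot)$. Extend them periodically. Then

$$\Psi_u(mT,\phi)=\Psi_u(T,\phi^{(m-1)T})\cdots\Psi_u(T,\phi),$$

so (14) holds with $\Psi_u$ in place of $\Psi_F$ for one of these inputs.

The Fourier partial sums of this input have the form (6), with the same support and zero mean. They converge to it in $L^1[0,T]$. By Gronwall's inequality, their transition matrices at time $mT$ converge uniformly in $\phi$. So the strict inequality (14) holds for some partial sum, and Lemma 1(ii) completes the proof. ∎

### G. Proofs of Corollaries 1 and 2

Fix $k\ne\ell$ with $\beta_{k\ell}>0$, labeled so that $\nu_\ell\ge\nu_k$, and omit the subscripts on $\Omega,\beta,\zeta$. By (2), $y=\phi_\ell-\phi_k$ satisfies

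$$\dot y=\Omega-\beta\sin y+\chi,\qquad|\chi|\le\zeta .$$

If $\cos y\equiv0$ along a trajectory, then $y\equiv\pm\pi/2$, and so $|\Omega-\beta|\le\zeta$. If $\Omega>\beta$, then

$$\frac d{dt}\Big(-\frac1\beta\log(\Omega-\beta\sin y)\Big)=\cos y+\frac{\chi\cos y}{\Omega-\beta\sin y}.$$

The left side has zero mean under every invariant measure $\mu$. Moreover,

$$(\Omega-\beta\sin y)^2-(\Omega^2-\beta^2)\cos^2y=(\Omega\sin y-\beta)^2\ge0.$$

Consequently,

$$\Big|\int\gamma_{k\ell}\,d\mu\Big|\le\frac{\zeta}{\sqrt{\Omega^2-\beta^2}}\qquad\text{if }\Omega>\beta.\tag{15}$$

*Corollary 1.* Here $\zeta=0$. If $\Omega>\beta$, then (15) shows that $\cos y$ has zero mean under every invariant measure. If $\Omega\le\beta$, every solution $y(t)$ converges to an equilibrium. Invariant measures are then carried by the equilibria of $y$, where $\cos y$ takes the values $\pm\sigma$. In both cases, $\min_\mu\int\cos y\,d\mu=-\sigma$.

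If $N_{12}\ne0$ and $\Omega\ne\beta$, then $Z_{\{1\}}=Z_{\{2\}}=\emptyset$, and only $K=\{1,2\}$ enters (5). Otherwise every invariant measure is supported in $Z_{\{1\}}=Z_{\{2\}}$. Since $f_{\{1,2\}}$ is a weighted mean of $f_{\{1\}}$ and $f_{\{2\}}$, a singleton then attains the minimum. This gives the formula. If $n\ge5$, one cluster has at least three nodes, so Assumption 2 holds. If also $\Omega\ge\beta$, then $\sigma=0$ and $\rho^*>0$. ∎

*Corollary 2.* The observation on $\cos y\equiv0$ shows that $\mathcal H_0\subset\mathcal H(\phi)$ for all $\phi$. So every $K$ with $Z_K\ne\emptyset$ is a union of components of $\mathcal H_0$, and $f_K$ is a weighted mean of the functions associated with those components. By (15), $|\int\gamma_{k\ell}\,d\mu|\le\sigma_{k\ell}$ whenever $b_{k\ell}>0$. This gives the lower bound.

If $\mathcal H_0$ is connected, only $K=\{1,\dots,r\}$ enters (5). If moreover some $n_k\ge3$, then Assumption 2 holds, and Theorem 1 gives the stated equivalence. ∎
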